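# Limits of Convex Networks and of Certified Global Convergence for Learned Regularizers in Compressed Sensing MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned regularizers for compressed sensing (CS) MRI are usually nonconvex. Two routes to a globally solvable reconstruction problem have been proposed: building the regularizer from an input-convex network, and verifying a Polyak–Łojasiewicz (PL) inequality. This paper shows that both routes can lose essentially the whole benefit of the prior. Our bounds for convex networks are unconditional and allow any depth, weights, and convex activations. Under a moment condition on the prior, a network with $S$ units improves on the Wiener filter for weak signals by at most a polylogarithmic factor in signal-to-noise ratio. To recover rank-one $n\times n$ matrices, it needs $\Omega(n^2/\log^3(nS))$ Gaussian measurements, whereas $7n$ suffice. We then remove all restrictions on the architecture. Assuming one-way permutations, we construct a prior that is easy to recover exactly, but for which no efficient method with a global optimality guarantee beats Tikhonov regularization. For this prior, an accurate smooth regularizer satisfies the PL inequality on almost all data, yet every efficient sound test verifies it on almost none.

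**Index Terms:** CS MRI, learned regularizer, input-convex network, Polyak–Łojasiewicz inequality, lower bound, low-rank reconstruction.

## I. Introduction

Magnetic resonance imaging (MRI) measures noisy Fourier coefficients of an image. Compressed sensing (CS) shortens the scan by omitting many of them and relying on prior knowledge [1]. Counting real and imaginary parts separately, we write the data as

$$y=Ax+\sigma z,\qquad A\in\mathbb R^{M\times N},\quad z\sim\mathcal N(0,I_M),$$

with $z$ independent of $x$. A model-based reconstruction solves

$$\min_{x\in\mathcal C}\;F_y(x)\equiv\tfrac12\|Ax-y\|^2+f(x),\tag{1}$$

where $f$ is a regularizer and $\mathcal C$ is a constraint set. One would like $f$ to capture the prior as well as an unrestricted network does. One would also like a guarantee that (1) has been solved. This paper asks whether both are possible.

### A. Inverse Problems with Learned Regularizers

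Gradient-driven denoisers [2], [3] supply an explicit, smooth, nonconvex $f$. Hong et al. [4] applied them to CS MRI and developed a complex quasi-Newton proximal method. They proved linear convergence to the global minimum under a proximal PL inequality. For $\mathcal C=\mathbb R^N$ and $\|A\|\le1$, their condition is equivalent, up to a factor depending on the stepsize, to the usual inequality [5]

$$\|\nabla F_y(x)\|^2\ge 2\nu\,\big(F_y(x)-\inf F_y\big)\quad\text{for all }x.\tag{2}$$

They identified the verification of this condition as an open difficulty. As an alternative, they suggested designing convex networks of comparable performance.

Input-convex networks [6] already underlie convex regularizers [7], [8], weakly convex regularizers [9], and learned proximal networks [10]; see [11] for a survey. There are reasons to expect such models to suffice. Their gradients approximate gradients of arbitrary convex functions [12], and the minimum mean squared error denoiser is such a gradient [13]. These facts do not bound the required size.

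### B. Lower Bounds for Convex Models and Certification

Convex penalties are known to be suboptimal for certain product priors in the proportional regime [14], [15]. Combinations of standard norms are suboptimal for simultaneously structured signals [16].

The work closest to our first result concerns extension complexity. Hertrich and Loho [17] bounded the size of piecewise linear input-convex networks that solve a prescribed optimization problem. Fawzi [18] used hypercontractivity to show that small linear programs cannot approximate the positive semidefinite cone, even in Gaussian width. Those results concern a prescribed function or set. We bound the statistical error of every small convex network, whatever function it represents.

Our proof averages against a signed density. This idea comes from lower bounds for convex relaxations [19], [20], and our density is a degree-one form of pseudo-calibration [21]. We combine it with the Jensen–Steffensen inequality [22].

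Our second result uses computationally quiet planting, which has been used to show that certification problems are hard [23], [24]. Placing a readable hint beside a pseudorandom string is also a device of [25], where it separates ordinary from robust classification.

### C. Contributions and Roadmap

The main contributions are as follows.

- We prove a Jensen inequality with signed weights for all small convex networks. It yields error and measurement lower bounds for every prior satisfying a moment condition. To our knowledge, these are the first unconditional superpolynomial size lower bounds for convex networks in statistical reconstruction.
- Under a standard cryptographic assumption, we give an exactly recoverable prior for which Tikhonov regularization is asymptotically optimal among all efficient methods with a global guarantee.
- For the same prior, we show that (2) can hold with high probability for an accurate regularizer while being impossible to verify efficiently.

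Section II defines the reconstruction classes and the prior. Section III states the results, and Section IV applies them to low-rank imaging and PL verification. The main proofs are in the appendices.

## II. Models and Proposed Construction

### A. Convex Networks

A *convex network with $S$ units* is a list of functions $\varphi_1,\dots,\varphi_S$ on a Euclidean space. A *pre-activation* is an affine function plus a nonnegative combination of earlier units. Each unit has one of two forms:

- $g\circ p$, where $p$ is a pre-activation and $g:\mathbb R\to\mathbb R$ is convex, and also nondecreasing unless $p$ is affine;
- the maximum of two pre-activations.

An *output* is an affine function plus a nonnegative combination of units. Depth and weights are unrestricted.

An estimate $\hat s(y)$ of $Ax$ is a *convex-network reconstruction of size $S$* if, for some such network, one of the following holds.

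**(a)** The function $f+\frac12\|A\cdot\|^2$ is an output, $\mathcal C$ is the zero set of a nonnegative output, and $\hat s(y)=A\hat x(y)$. Here $\hat x(y)$ is a measurable minimizer of (1) with $\mathbb E\|\hat x(y)\|<\infty$.

**(b)** The estimate $\hat s(y)$ is a measurable subgradient of an output at $y$.

Case (a) includes input-convex regularizers, since the quadratic term costs $M$ units. It also includes convex ridge regularizers, wavelet $\ell_1$ penalties, and the magnitude constraint of [4]. Auxiliary variables are covered by appending zero columns to $A$. Case (b) includes the denoisers of [10].

### B. Certified Methods

An *efficient method* is a family of Boolean circuits of size polynomial in $M$. It reads the data rounded to a grid of mesh at most $1/M$ covering $[-M,M]^M$. It either returns an image or declines to answer.

The method is *certified* if there are $f$, $\mathcal C$, and $\delta_M=o(M)$ such that, on every input $y$ that it answers, its output is feasible and within $\delta_M$ of the optimal value of (1). The regularizer may depend on $A$ and on the prior. It need not be convex, smooth, or computable.

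Adding the optimality inequalities for two answered inputs gives

$$\langle A\hat x(y)-A\hat x(y'),\,y-y'\rangle\ge-2\delta_M.\tag{3}$$

We use only (3), so the lower bound also covers efficiently computable monotone denoisers.

### C. A Generative Prior

Fix constants $0<\tau<\sigma$. Suppose that $AA^{\mathsf T}=I$, as for single-coil Cartesian sampling, and that $N$ is polynomial in $M$. Set

$$\kappa=\lfloor M^{1/8}\rfloor,\quad m=\lfloor M/\kappa\rfloor-\kappa,\quad \ell=\lceil\log_2M\rceil,\quad \Delta=\sigma\sqrt\kappa.$$

Divide $\mathbb R$ into $2^\ell$ intervals of equal standard Gaussian probability. Let $\Gamma:\{0,1\}^{m\ell}\to\mathbb R^m$ map each group of $\ell$ bits to the Gaussian conditional mean of the corresponding interval. For a generator $G:\{\pm1\}^\kappa\to\{0,1\}^{m\ell}$, chosen in Lemma 3, put $c(k)=\tau\Gamma(G(k))$.

The noiseless data $s\in\mathbb R^M$ consist of $\kappa$ independent blocks

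$$\big(\Delta k,\;c(k)\big),\qquad k\text{ uniform on }\{\pm1\}^\kappa,\tag{4}$$

followed by fewer than $\kappa$ zeros. The image is $x=A^{\mathsf T}s$. Thus a few strong Fourier coefficients determine many weak ones.

## III. Error Analysis

We state two assumptions and three lemmas before the main results. Assumption 1 is used for convex networks, and Assumption 2 for certified methods.

**Assumption 1 (Moments).** The random vector $\xi$ is $(t,K)$-*regular*, where $t\ge4$ and $K\ge1$. That is,

$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^{\mathsf T}=I,\qquad \mathbb E|\langle u,\xi\rangle|^t\le K^t\quad\text{for all unit }u.$$

A standard Gaussian vector is $(t,\sqrt t)$-regular. Multiplication by a matrix with orthonormal rows preserves regularity.

**Assumption 2 (Pseudorandomness).** For every output length greater than $\kappa$ and polynomially bounded in $\kappa$, there is an injective polynomial-time generator with $\kappa$-bit seeds. Polynomial-size circuits distinguish its output from a uniform string with only negligible advantage.

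Assumption 2 holds if there are one-way permutations secure against polynomial-size circuits [26, Ch. 3].

**Lemma 1 (Truncation).** *Let $\xi\in\mathbb R^d$ be $(t,K)$-regular, and let $E$ be an event with $\mathbb P(E^c)\le p\le1/4$. Then $\xi^E=1_E(\xi-\mathbb E[\xi\mid E])$ has mean zero and covariance at most $I$. Its marginals in unit directions have $L^t$ norm at most $2K$, and*

$$\mathbb E\|\xi^E-\xi\|^2\le2dK^2\sqrt p.$$

**Lemma 2 (Signed Jensen inequality).** *Let $\xi,\zeta\in\mathbb R^d$ be $(t,K_1)$- and $(t,K_2)$-regular. Let $X$ be an integrable random input to a convex network with $S$ units, with $\zeta$ independent of $(\xi,X)$. Suppose that $t\ge200\log(2dSK_1K_2)$, and put*

$$\rho=\frac1{60K_1K_2},\qquad \epsilon=e^{-t/20}.$$

*There are functions $\tilde\xi$ of $(\xi,X)$ and $\tilde\zeta$ of $\zeta$ with the following properties.*

- *Both have mean zero and covariance at most $I$, and $X$ is bounded on $\{\tilde\xi\ne0\}$.*
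- *$\mathbb E\|\tilde\xi-\xi\|^2\le\epsilon^2$ and $\mathbb E\|\tilde\zeta-\zeta\|^2\le\epsilon^2$.*
- *With $w=1+\rho\langle\tilde\xi,\tilde\zeta\rangle$, every output $\varphi$ with $\varphi(X)$ integrable satisfies*

$$\varphi\big(\mathbb E[wX\mid\zeta]\big)\le\mathbb E[w\,\varphi(X)\mid\zeta].\tag{5}$$

The standard deviation of $w$ is about $\rho\sqrt d$, so in high dimension $w$ is far from a probability density. A small convex network nevertheless behaves as if it were one.

**Lemma 3 (Separated generator).** *Under Assumption 2, for large $M$, one can choose a pseudorandom $G$ with polynomial-size circuits such that $\|c(k)-c(k')\|^2\ge\tau^2m$ for all $k\ne k'$.*

Appendices A–C prove the lemmas. Our benchmark is the error of the Wiener filter for white signals of variance $\tau^2$,

$$W=\frac{M}{\tau^{-2}+\sigma^{-2}}.$$

**Theorem 1 (Convex networks, noisy data).** *Let $A$ be any matrix, and let $Ax=\tau\xi$ with $\xi$ being $(t,K)$-regular. Suppose that $t\ge200\log(2MSKt)$, put $\Lambda=120K\sqrt t$, and let $\sigma\ge\Lambda\tau$. Every convex-network reconstruction of size $S$ satisfies*

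$$\mathbb E\|\hat s(y)-Ax\|^2\ge\big(1-24e^{-t/20}\big)\,\frac{M}{\tau^{-2}+\Lambda^4\sigma^{-2}}.\tag{6}$$

If $K$ grows polynomially with $t$, then $\Lambda$ is polylogarithmic in $MS$. The bound holds however small the intrinsic dimension of the prior is.

The bound also holds after adding any independent background image to $x$. To see this, condition on the background and translate the network. Hence only one component of the image needs to be weak.

**Theorem 2 (Convex networks, noiseless data).** *Let $x\in\mathbb R^N$ be $(t,K)$-regular, with $\frac12\sqrt N\le\|x\|\le2\sqrt N$ with probability at least $0.9$. Let $f$ be an output, and $\mathcal C$ the zero set of a nonnegative output, of a fixed convex network with $S$ units, where $t\ge200\log(2NSKt)$. Let $A$ have independent standard Gaussian entries and be independent of $x$.*

*Suppose that, with probability at least $1/2$, the problem*

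$$\min\{f(v):v\in\mathcal C,\ Av=Ax\}$$

*has minimizers and all of them lie within $\frac14\sqrt N$ of $x$. Then, for an absolute constant $c_0>0$,*

$$M\ge \frac{c_0N}{K^2t}.$$

**Theorem 3 (Arbitrary regularizers).** *Under Assumption 2, the prior (4) has the following properties as $M\to\infty$.*

1. *An efficient method recovers all seeds, and hence $x$, with probability $1-e^{-\Omega(\kappa)}$.*
2. *There is a regularizer $f$ whose gradient is efficiently computable and $\operatorname{poly}(M)$-Lipschitz, such that the following holds with probability $1-e^{-\Omega(\kappa)}$, for exact or rounded data. The function $F_y$ satisfies (2) with $1/\nu=\operatorname{poly}(M)$, and its unique minimizer obeys $\|\hat x-x\|^2\le2M^{1/4}\sigma^2$.*
3. *For every certified efficient method and every fixed $\varepsilon\in(0,1)$,*

$$\mathbb P\big(\text{the method answers and }\|\hat x-x\|^2\le(1-\varepsilon)W\big)\to0.\tag{7}$$

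Appendices D–F prove the theorems. The threshold in (7) is sharp: the Tikhonov regularizer $f(x)=\sigma^2\|x\|^2/(2\tau^2)$ attains error $(1+o(1))W$.

## IV. Examples and Consequences

### A. Low-Rank Reconstruction

Low-rank matrices are a standard model for dynamic image series. Consider $x=\tau uv^{\mathsf T}$, where $u,v\in\mathbb R^n$ are independent standard Gaussian vectors and $N=n^2$.

**Corollary 1.**

1. *Let $A=I$ and $\sigma=\tau n^{1/4}$. The best rank-one approximation of $y$ has mean squared error at most $40n^{-1/2}N\tau^2$. Every convex-network reconstruction of size $S\le\exp(n^{1/13})$ has mean squared error at least $(1-o(1))N\tau^2$, asymptotically the error of returning zero.*
2. *For large $n$, recovery of $x/\tau$ as in Theorem 2 requires $M=\Omega(n^2/\log^3(nS))$. Nuclear norm minimization succeeds with high probability for $M=7n$.*

*Proof.* A quadratic polynomial in independent Gaussians or signs has $L^t$ norm at most $t-1$ times its $L^2$ norm [27]. Hence $x/\tau$ is $(t,t)$-regular.

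For part 1, take $t=400n^{1/13}$ in Theorem 1, so that $\Lambda^4=O(n^{6/13})=o(\sigma^2/\tau^2)$. The error of the rank-one approximation has rank at most two and operator norm at most $2\sigma\|z\|_{\rm op}$. The upper bound follows from $\mathbb E\|z\|_{\rm op}^2\le5n$.

For part 2, take $t$ of order $\log(nS)$ in Theorem 2. The nuclear norm statement follows from the squared Gaussian width bound $6n-3$ in [28]. ∎

Thus convex networks of polynomial size cannot match even a classical convex regularizer. Spectral layers would repair this example. Theorem 3 shows that no efficient change of architecture repairs all examples.

### B. Verification of the PL Inequality

**Corollary 2.** *Consider the prior of Theorem 3, with $\mathcal C=\mathbb R^N$ and $1/\nu$ polynomial in $M$.*

1. *Suppose that $\nabla f$ is efficiently computable and $\operatorname{poly}(M)$-Lipschitz, and that (2) holds for every $y$. Then gradient descent reaches an optimality gap of at most one in polynomially many steps. Its error exceeds $(1-\varepsilon)W$ with probability tending to one.*
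2. *For the regularizer in Theorem 3(2), any polynomial-size test that accepts only data for which (2) holds accepts with probability $o(1)$.*

*Proof.* Let $L$ be a Lipschitz constant of $\nabla F_y$. Under (2), a step with stepsize $1/L$ and gradient error $e$ multiplies the optimality gap by at most $1-\nu/L$ and adds at most $\|e\|^2/(2L)$. Polynomially many steps at polynomial precision therefore give any inverse-polynomial gap. This is a certified method, so (7) proves part 1.

For part 2, run gradient descent when the test accepts, and decline otherwise. This method is certified. Inequality (2) implies quadratic growth away from the minimizers [5]. On the event in Theorem 3(2), every answer therefore has error $o(M)$. Now apply (7). ∎

## V. Conclusion and Future Work

We studied two routes to globally convergent reconstruction raised in [4]. Convex networks can need superpolynomial size for rank-one matrices. For some easily recovered priors, every efficient global guarantee forfeits all gain over linear reconstruction. Guarantees of convergence to stationary points are unaffected.

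Several limitations remain.

- **Constants and noise level.** The constants are large, so the bounds are asymptotic. Theorem 1 requires a component below the noise level by the factor $\Lambda$. We do not know the optimal power of $t$.
- **Noiseless Cartesian sampling.** Theorem 2 does not extend to coordinate sampling without further assumptions. For rank-one sign matrices, constrain every $2\times2$ submatrix to the convex hull of its eight possible values. Three known entries then force the fourth, so $O(n^4)$ inequalities give recovery whenever the sampling graph is connected. We leave the case of Gaussian factors open.
- **Natural priors.** Theorem 3 is conditional, and its prior is artificial. It rules out a general theory for all efficiently recoverable priors, but does not measure the loss on anatomical images.

## Appendix A: Proof of Lemma 1

Let $\mu=\mathbb E[\xi\mid E]=-\mathbb E[\xi1_{E^c}]/\mathbb P(E)$. Cauchy–Schwarz in each direction gives $\|\mu\|\le\sqrt p/\mathbb P(E)\le1$. The $L^t$ bound follows from the triangle inequality. Centering on $E$ can only reduce second moments, which gives the covariance bound.

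Finally, $\xi-\xi^E=\xi1_{E^c}+\mu1_E$. Using fourth moments of the coordinates,

$$\mathbb E\|\xi-\xi^E\|^2\le dK^2\sqrt p+\frac p{1-p}\le2dK^2\sqrt p.\qquad∎$$

## Appendix B: Proof of Lemma 2

Put $\eta=e^{-t/4}$ and $\delta=\eta/(3S)\ge e^{-t}$.

**Step 1: Remove extreme values.** Associate the scalar $p(X)$ with a unit $g\circ p$, and the scalar $p'(X)-p(X)$ with a unit $\max(p,p')$. Let $\mathcal R$ consist of these $S$ variables and their negatives. For each $r\in\mathcal R$, choose a quantile $q_r$ with

$$\mathbb P(r>q_r)\le\delta\le\mathbb P(r\ge q_r).$$

Let $E$ be the event that $r\le q_r$ for all $r\in\mathcal R$ and that $\|X\|$ is at most its corresponding quantile. Then $\mathbb P(E^c)\le\eta$. Set $\tilde\xi=\xi^E$. For $h\in\mathbb R^d$, define

$$\mathbb E_h[Y]=\mathbb E\big[(1+\langle\tilde\xi,h\rangle)Y\big],\qquad\text{so that }\mathbb E_h[1]=1.$$

**Step 2: Make all tails nonnegative.** We construct a symmetric convex set $\mathcal P$ such that

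$$\mathbb E_h[1_{\{r>\theta\}}]\ge0\qquad(h\in\mathcal P,\ r\in\mathcal R,\ \theta\in\mathbb R).\tag{8}$$

By dominated convergence, rational $\theta$ suffice. If $\theta\ge q_r$, the event is disjoint from $E$, so its weight is unchanged.

Otherwise $B=\{r>\theta\}$ has probability at least $\delta$. Define $u_B=2\mathbb E[\tilde\xi1_B]/\mathbb P(B)$. Hölder's inequality and Lemma 1 give

$$\|u_B\|\le4K_1\mathbb P(B)^{-1/t}\le4eK_1.$$

If $|\langle u_B,h\rangle|\le1$, then $\mathbb E_h[1_B]\ge\mathbb P(B)/2\ge\delta/2$.

For fixed $r$, these events are nested. Put $\gamma=(\delta/4d)^2$, and group the events by the interval $[j\gamma,(j+1)\gamma)$ containing their probability. Select one event from each nonempty group. The total number selected is at most

$$2S(1+1/\gamma)\le306\,S^3d^2e^{t/2}\le e^{3t/4}.$$

Let $\mathcal P$ consist of all $h$ with $\|h\|\le d$ and $|\langle u_B,h\rangle|\le1$ for every selected $B$. Two events in one group differ by a set of probability at most $\gamma$. Their signed weights therefore differ by at most $\gamma+d\sqrt\gamma\le\delta/2$. This proves (8).

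**Step 3: Pass through the network.** Discard units that do not feed into $\varphi$, treating units with constant activation as constants. Every unit is bounded below by an affine function, and a nonconstant nondecreasing convex activation grows at least linearly. Working backward from the output, all remaining units and pre-activations are integrable at $X$. They are bounded on $E$, so their signed averages exist.

Fix $h\in\mathcal P$. Let $r$ be the scalar of a remaining unit, and let $g$ be its activation, with $g(a)=a_+$ for a maximum unit. Put $\theta_0=\mathbb E_h[r]$, and let $g_0$ be $g$ minus a supporting line at $\theta_0$. Then

$$g_0(r)=\int_{\theta_0}^{\infty}1_{\{r>\theta\}}|g_0'(\theta)|\,d\theta+\int_{-\infty}^{\theta_0}1_{\{r<\theta\}}|g_0'(\theta)|\,d\theta.$$

Applying (8) to $r$ and $-r$ gives $\mathbb E_h[g_0(r)]\ge0$. Hence $g(\mathbb E_h[r])\le\mathbb E_h[g(r)]$, which is the Jensen–Steffensen inequality. Since $\max(p,p')=p+(p'-p)_+$, we also have

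$$\max(\mathbb E_h[p],\mathbb E_h[p'])\le\mathbb E_h[\max(p,p')].$$

Now use induction over the units. Nonnegative weights give $p(\mathbb E_h[X])\le\mathbb E_h[p(X)]$, with equality when $p$ is affine. Monotonicity and the preceding inequalities give the same bound for the next unit. Thus

$$\varphi(\mathbb E_h[X])\le\mathbb E_h[\varphi(X)]\qquad(h\in\mathcal P).\tag{9}$$

**Step 4: Choose the direction.** Let $E'=\{2\rho\zeta\in\mathcal P\}$. By Markov's inequality, each selected constraint fails with probability at most $(4e/30)^t\le e^{-t}$. The norm constraint fails with probability at most $d\,30^{-t}$. Hence $\mathbb P(E'^c)\le2\eta$.

Set $\tilde\zeta=\zeta^{E'}$. Symmetry and convexity of $\mathcal P$ give $\rho\tilde\zeta\in\mathcal P$, so (9) proves (5). Lemma 1 gives the remaining claims, because $2\sqrt2\,dK_i^2e^{-t/8}\le e^{-t/10}$.

All choices can be made using quantile functions and a fixed enumeration of the rationals. They are therefore measurable when the lemma is applied conditionally. ∎

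## Appendix C: Proof of Lemma 3

Compose the generator of Assumption 2 with a uniformly random invertible affine map of $\mathbb F_2^{m\ell}$. Two distinct seeds then give a uniform pair of distinct strings.

For independent uniform strings $\omega,\omega'$, the squared coordinates of $\Gamma(\omega)-\Gamma(\omega')$ are independent and nonnegative. They have mean $2-o(1)$ and second moment at most $12$. Their sum is therefore less than $m$ with probability $e^{-\Omega(m)}$. Conditioning on $\omega\ne\omega'$ only reduces this probability.

Since $4^\kappa e^{-\Omega(m)}<1$, some affine map separates all pairs of seeds. Fix such a map. It is a bijection with polynomial-size circuits, so it preserves pseudorandomness. ∎

## Appendix D: Proof of Theorem 1

We may assume that $\mathbb E\|\hat s\|^2\le4M\tau^2$, since otherwise the error exceeds $M\tau^2$. Define the signal and noise gains

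$$a=\frac{\mathbb E\langle\hat s(y),\xi\rangle}{M\tau},\qquad b=\frac{\mathbb E\langle\hat s(y),z\rangle}{M\sigma}.$$

With $\epsilon=e^{-t/20}$, we will prove

$$a\le\Lambda^2|b|+12\epsilon.\tag{10}$$

Put $\rho=2/\Lambda$, $\beta=\Lambda\tau/\sigma\le1$, and $\gamma=\sqrt{1-\beta^2}$. Note that $\rho\sigma\beta=2\tau$. Let $\xi'$ be a copy of $\xi$, and let $z',\zeta$ be standard Gaussian, with all four vectors independent. Both

$$y=\tau\xi+\sigma(\gamma z'+\beta\zeta)\qquad\text{and}\qquad y'=\tau\xi'+\sigma z'$$

have the law of the data. Write $\hat s'=\hat s(y')$.

**Case (a).** Let $\varphi=f+\frac12\|A\cdot\|^2$. The point $\hat x(y)$ maximizes $\langle Av,y\rangle-\varphi(v)$ over $\mathcal C$. The variable $\varphi(\hat x(y))$ is integrable: it has an affine lower bound in $\hat x(y)$, and it is at most $\varphi(v_0)+\langle\hat s(y)-Av_0,y\rangle$ for any fixed $v_0\in\mathcal C$.

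Condition on $z'$. Apply Lemma 2 to the pair $(\xi',X=\hat x(y'))$ with independent direction $\zeta$. Denote the truncated vectors by $\tilde\xi$ and $\tilde\zeta$, and set

$$\tilde x=\mathbb E[w\,\hat x(y')\mid z',\zeta].$$

Applying (5) to the output defining $\mathcal C$ shows that $\tilde x\in\mathcal C$. Optimality and (5) then give

$$\langle\hat s(y),y\rangle-\varphi(\hat x(y))\ge\mathbb E\big[w\big(\langle\hat s',y\rangle-\varphi(\hat x(y'))\big)\,\big|\,z',\zeta,\xi\big].$$

Take expectations, first conditionally on $z'$. The terms containing $\varphi$ cancel, because $\tilde\zeta$ has conditional mean zero and $y,y'$ have the same law. We obtain

$$aM\tau^2+bM\sigma^2\ge\gamma bM\sigma^2+2\tau\,\mathbb E\langle\hat s',H\tilde\xi\rangle,\tag{11}$$

where $H=\mathbb E[\zeta\tilde\zeta^{\mathsf T}\mid z']$ satisfies $\|H-I\|_{\rm op}\le\epsilon$.

**Case (b).** Let $\hat s(y)\in\partial\varphi(y)$. Then $\varphi(y)$ is integrable, since it has an affine lower bound and is at most $\varphi(0)+\langle\hat s(y),y\rangle$.

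Condition on $z'$ and reverse the roles in Lemma 2: use the pair $(\zeta,X=y)$ with independent direction $\xi'$. Again write $\tilde\xi$ and $\tilde\zeta$ for the truncations of $\xi'$ and $\zeta$. Then

$$\tilde y=\mathbb E[wy\mid z',\xi']=\sigma\gamma z'+2\tau H\tilde\xi,\qquad H=\mathbb E\big[(\zeta+\tfrac\rho2\xi)\tilde\zeta^{\mathsf T}\mid z'\big].$$

Replacing $\tilde\zeta$ by $\zeta$ would give the identity matrix, so $\|H-I\|_{\rm op}\le2\epsilon$. The subgradient inequality and (5) give

$$\varphi(y')+\langle\hat s',\tilde y-y'\rangle\le\varphi(\tilde y)\le\mathbb E[w\,\varphi(y)\mid z',\xi'].$$

Taking expectations yields (11) again.

**Completion.** In both cases $H\tilde\xi-\xi'$ has $L^2$ norm at most $3\epsilon\sqrt M$. Therefore

$$\mathbb E\langle\hat s',H\tilde\xi\rangle\ge M\tau(a-6\epsilon).$$

Substituting into (11) gives $(1-\gamma)b\sigma^2\ge\tau^2(a-12\epsilon)$. Since $1-\gamma\le\beta^2$, this proves (10).

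The vectors $\xi$ and $z$ are orthogonal in $L^2$. Bessel's inequality, followed by Cauchy–Schwarz and (10), gives

$$\frac{\mathbb E\|\hat s-\tau\xi\|^2}{M}\ge(1-a)^2\tau^2+b^2\sigma^2\ge\frac{(|1-a|+\Lambda^2|b|)^2}{\tau^{-2}+\Lambda^4\sigma^{-2}}\ge\frac{(1-12\epsilon)^2}{\tau^{-2}+\Lambda^4\sigma^{-2}}.$$

This implies (6). ∎

## Appendix E: Proof of Theorem 2

We use the Dvoretzky–Milman theorem [29, Sec. 11.3]. Let $T$ be a compact convex set in the ball of radius $R$ about zero, with Gaussian width $\mathrm w(T)=\mathbb E\sup_{v\in T}\langle v,\zeta\rangle$. With probability at least $0.99$, the set $AT$ contains the ball about zero of radius $\mathrm w(T)-CR\sqrt M$, whenever this is positive. Here $C$ is an absolute constant.

Suppose that $1\le M<c_0N/(K^2t)$ with $c_0$ sufficiently small. In particular, $N$ is large. Put $\rho=1/(60K\sqrt t)$ and $\epsilon=e^{-t/20}$.

**A sublevel set.** Let $\mathcal S$ be the event that recovery succeeds and the norm condition holds, so $\mathbb P(\mathcal S)\ge0.4$. Let $V$ be the optimal value, and let $q$ be a median of $V$ conditional on $\mathcal S$. Both $\mathcal S\cap\{V\le q\}$ and $\mathcal S\cap\{V\ge q\}$ have probability at least $0.2$.

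The closed convex set $Q=\{v\in\mathcal C:f(v)\le q\}$ is the zero set of a nonnegative output of a network with $S+1$ units. Let $X$ and $v_0$ be the projections of $x$ and $0$ onto $Q$. On $\mathcal S\cap\{V\le q\}$ we have $\|X-x\|\le\frac14\sqrt N$. Thus $\|v_0\|\le\frac94\sqrt N$. Since $\|X-v_0\|\le\|x\|$, the point $\bar X=\mathbb EX\in Q$ has norm at most $4\sqrt N$.

For any point $v$ on the line spanned by a unit vector $u$,

$$\|x-v\|\ge\|x\|-|\langle x,u\rangle|.\tag{12}$$

Applying this to $v_0$ gives

$$\big(\mathbb E\|X-v_0\|^2\big)^{1/2}\ge\tfrac14\sqrt{0.2N}-1\ge\tfrac1{10}\sqrt N.$$

Firm nonexpansiveness of the projection yields $\mathbb E\langle X-v_0,x\rangle\ge N/100$.

**The sublevel set is wide.** Apply Lemma 2 to $(\xi=x,X)$ with a standard Gaussian direction $\zeta$. It gives $\bar X+v(\zeta)\in Q$, where

$$v(\zeta)=\rho B\tilde\zeta,\qquad B=\mathbb E[(X-v_0)\tilde\xi^{\mathsf T}].$$

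The covariance bounds give $\|B\|_F^2\le N$ and $\mathbb E\|v(\zeta)\|^2\le\rho^2N$. The truncation bounds give

$$\mathbb E\langle v(\zeta),\zeta\rangle\ge\rho\big(N/100-2\epsilon\sqrt N\big).$$

The event $\|v(\zeta)\|>100\sqrt N$ has probability at most $\rho^2/10^4$. By Hölder's inequality, it contributes at most $3^{1/4}\rho^{3/2}N/10$ to this expectation. Our hypothesis forces $t\ge1600$, so $\rho\le1/2400$ and the contribution is below $0.003\rho N$. Hence the convex set

$$T=\{v:\bar X+v\in Q,\ \|v\|\le100\sqrt N\},$$

which contains zero, has $\mathrm w(T)\ge\rho N/200$.

**A distant minimizer.** For small $c_0$, the set $AT$ contains the ball of radius $\rho N/400$ with probability at least $0.99$. Markov's inequality shows that each of

$$\|A(x-\bar X)\|\le10\sqrt M\,\|x-\bar X\|,\qquad |\langle x,u\rangle|\le\tfrac1{10}\sqrt N$$

holds with probability at least $0.99$, where $u$ is a unit vector whose span contains $\bar X$. These three events meet $\mathcal S\cap\{V\ge q\}$.

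On the intersection, $\|A(x-\bar X)\|\le60\sqrt{MN}\le10^{-3}\rho N/400$, again for small $c_0$. So some $v\in10^{-3}T$ satisfies $A(\bar X+v)=Ax$. The point $\bar X+v$ lies in $Q$, and $V\ge q$, so it is a minimizer. By (12), its distance from $x$ is at least

$$\big(\tfrac12-\tfrac1{10}-\tfrac1{10}\big)\sqrt N>\tfrac14\sqrt N.$$

This contradicts the definition of $\mathcal S$. ∎

## Appendix F: Proof of Theorem 3

### Parts 1 and 2

Write the data in a block with seed $k$ as $(y_u,y_v)\in\mathbb R^\kappa\times\mathbb R^m$. Put $r_j=\sqrt{m(\sigma^2+j\tau^2/8)}$ for $j=1,2,3$. With probability $1-e^{-\Omega(\kappa)}$, every block satisfies

$$k_jy_{u,j}\ge\tfrac34\Delta\ \ \text{for all }j,\qquad\|y_v-c(k)\|\le r_1,\qquad\|y_v-c(k')\|\ge r_3\ \ \text{for all }k'\ne k.\tag{13}$$

The first two conditions follow from Gaussian tail bounds. For the third, Lemma 3 shows that

$$\|y_v-c(k')\|^2\ge\|y_v-c(k)\|^2+\tau^2m/2$$

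fails with probability at most $e^{-\tau^2m/(32\sigma^2)}$. Take a union bound over $k'$, and use $\|y_v-c(k)\|^2\ge m(\sigma^2-\tau^2/16)$. These estimates leave enough slack for rounding. Reading the signs of $y_u$ proves part 1.

**The regularizer.** Let $R$ be the piecewise linear function through $(0,0)$, $(\sigma,r_1)$, and $(r_2,r_2)$, with $R(r)=r$ for $r\ge r_2$. Then $R(r)\ge r$, and all slopes are at least a constant $\mu\in(0,1]$. Define

$$\Psi(r)=-\int_r^\infty(R(a)-a)\,da,\qquad\lambda(r)=\Psi'(r)/r\ge0.$$

Let $\chi$ be an even $C^2$ cutoff, nonincreasing on $[0,\infty)$, with polynomially bounded derivatives. Choose it piecewise polynomial, equal to $r_2^2$ on $[-\Delta/4,\Delta/4]$, and zero outside $[-\Delta/2,\Delta/2]$. Set

$$f_0(u,v)=\Psi(r),\qquad r^2=\|v-c(\operatorname{sign}u)\|^2+\sum_j\chi(u_j).$$

This function vanishes whenever some $|u_j|\le\Delta/4$, so the sign changes cause no discontinuity. Its derivatives are

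$$\nabla_vf_0=\lambda(r)\big(v-c(\operatorname{sign}u)\big),\qquad\partial_{u_j}f_0=\tfrac12\lambda(r)\chi'(u_j).$$

The function $\lambda$ is Lipschitz, constant near zero, and zero beyond $r_2$. Hence $|f_0|$, $\|\nabla f_0\|$, and the Lipschitz constant of $\nabla f_0$ are polynomially bounded. The gradient is efficiently computable.

Let $f(x)$ be the sum of $f_0$ over the blocks of $Ax$, plus $\frac12\|x-A^{\mathsf T}Ax\|^2$. Then $F_y$ is a sum of functions of orthogonal groups of variables. It suffices to prove (2) for one block objective $F_0$ under (13).

**The PL inequality.** On the region $U=\{k_ju_j\ge\Delta/2\text{ for all }j\}$, the function $F_0$ and its gradient agree with those of

$$\tfrac12\|u-y_u\|^2+\tfrac12\|v-y_v\|^2+\Psi(\|v-c(k)\|).$$

This function is $\mu$-strongly convex, since its radial part has derivative $R$. Its minimizer satisfies $u=y_u$ and $R(\|v-c(k)\|)=\|y_v-c(k)\|$. The minimizer therefore lies in $U$ and obeys $\|v-c(k)\|\le\sigma$.

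Outside $U$, some $j$ has $k_j(u_j-y_{u,j})\le-\Delta/4$. If $r\ge r_2$ or $\operatorname{sign}u=k$, then $k_j\partial_{u_j}f_0\le0$, so $\|\nabla F_0\|\ge\Delta/4$. Otherwise $r<r_2$ and $\operatorname{sign}u=k'\ne k$. In that case,

$$\|\nabla_vF_0\|\ge\|y_v-c(k')\|-(1+\lambda(r))\,r\ge r_3-r_2.$$

Thus $\|\nabla F_0\|\ge1$ outside $U$ for large $M$. Since $F_0$ is coercive, the minimizer found above is its unique global minimizer.

Strong convexity gives (2) on $U$. Outside $U$,

$$F_0-\min F_0\le\tfrac12\big(\|\nabla F_0\|+\sup\|\nabla f_0\|\big)^2+\sup|f_0|\le\operatorname{poly}(M)\,\|\nabla F_0\|^2.$$

The squared error of the full minimizer is at most $\kappa\sigma^2$ plus the noise energy in at most $\kappa^2+\kappa$ coordinates. This is at most $2\kappa^2\sigma^2$ with the required probability. Part 2 follows.

### Part 3

Choose constants $\alpha\in(\tau,\sigma)$ and $\eta>0$ with

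$$\sqrt{(1-\varepsilon)\frac{\sigma^2+\alpha^2}{\sigma^2+\tau^2}}\le1-3\eta,\tag{14}$$

and put $\beta=\sqrt{\sigma^2-\alpha^2}$.

**Coupled data sets.** For each block $i$, draw two independent seeds $k_i^0,k_i^1$, and let $\omega_i^j=G(k_i^j)$. Form $\zeta_i^j\in\mathbb R^m$ by drawing each coordinate from the standard Gaussian conditioned on the interval indexed by $\omega_i^j$. Use the inverse distribution function and independent auxiliary uniform variables for these draws. For a uniform string, $\zeta_i^j$ would be exactly standard Gaussian.

For $\pi\in\{0,1\}^\kappa$, let $s_\pi$ be the signal (4) with seeds $k_i^{\pi_i}$. Draw one standard Gaussian vector $z$, shared by all $\pi$. Obtain $y_\pi$ from $s_\pi$ by adding

$$\alpha\zeta_i^{1-\pi_i}+\beta z_i$$

on the weak coordinates of block $i$, and adding $\sigma z$ on all other coordinates. Let $d_\pi$ equal $\zeta_i^{1-\pi_i}-\zeta_i^{\pi_i}$ on the weak coordinates of block $i$, and zero elsewhere.

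When the method answers on $y_\pi$, put $\hat s_\pi=A\hat x(y_\pi)$ and $e_\pi=\hat s_\pi-s_\pi$. Call $\pi$ *good* if the method answers and

$$\|e_\pi\|^2\le\tau^2M,\qquad\langle e_\pi,d_\pi\rangle\le(1-\eta)\tau M.\tag{15}$$

**Use of pseudorandomness.** We will replace some of the strings $\omega_i^j$ by uniform strings. Fix all other randomness. Each affected coordinate then depends on only $\ell$ bits and can be read from a table of size at most $2M$. All table entries are bounded by $M$, except with probability $o(1)$.

Consequently, polynomial-size circuits can test the quadratic inequalities used below, up to an inverse-polynomial margin. Replacing at most $2\kappa$ strings, one at a time, changes the acceptance probability by $o(1)$, provided the test does not use their seeds.

In particular, with probability $1-o(1)$,

$$\sum_{i,j}\|\zeta_i^j-\Gamma(\omega_i^j)\|^2=o(M),\qquad\sum_i\|\zeta_i^0\|^2=M+o(M),\qquad\|\zeta_i^1-\zeta_i^0\|^2=(2+o(1))m\tag{16}$$

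uniformly in $i$. For uniform strings, this follows from Gaussian concentration and the vanishing mean squared quantization error.

**Few vertices are good.** Assume (16), and put $\theta=\eta^2/32$. Suppose that two good vertices $\pi,\pi'$ differ in at least $(1-\theta)\kappa$ positions. Set $D=(d_\pi-d_{\pi'})/2$.

The strong coordinates have total norm $O(\kappa^{3/2})=o(\sqrt M)$. Up to vectors of norm $o(\sqrt M)$, including rounding errors,

$$s_\pi-s_{\pi'}=-\tau D,\qquad y_\pi-y_{\pi'}=(\alpha-\tau)D.\tag{17}$$

So the data and the signals move in opposite directions. By (16),

$$\|D\|^2\ge2(1-\theta)M-o(M),\qquad\|D-d_\pi\|^2=\|D+d_{\pi'}\|^2\le2\theta M+o(M).$$

Together with (15), these bounds give

$$\begin{aligned}\langle\hat s_\pi-\hat s_{\pi'},D\rangle&=-\tau\|D\|^2+\langle e_\pi,D\rangle-\langle e_{\pi'},D\rangle+o(M)\\&\le2\tau M\big(-\eta+\theta+\sqrt{2\theta}\big)+o(M)\\&\le-\eta\tau M+o(M).\end{aligned}$$

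Since $\|\hat s_\pi-\hat s_{\pi'}\|=O(\sqrt M)$, this and (17) contradict (3) for large $M$.

Hence the good set is at Hamming distance greater than $\theta\kappa$ from its antipodal image, which has the same size. If the good set is nonempty, the distance to it is a $1$-Lipschitz function on the cube. On one of the two sets, this function deviates from its mean by at least $\theta\kappa/2$. The bounded-differences inequality shows that the good set has density at most $e^{-\theta^2\kappa/2}$.

All vertices have the same probability of being good. Therefore

$$\mathbb P(0\text{ is good})=o(1).\tag{18}$$

**Return to Gaussian noise.** The quantities $s_0,y_0,d_0$ do not use the seeds $k_i^1$ except through $\omega_i^1$. Replace these strings by uniform ones. The pair $(s_0,y_0)$ now has exactly the law of the true signal and data.

On the weak coordinates, write the noise as $\sigma\bar z=\alpha\zeta^1+\beta z$. Then

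$$\zeta^1=\frac\alpha\sigma\bar z+\frac\beta\sigma z^\perp,$$

where $z^\perp$ is standard Gaussian and independent of $(s_0,y_0,\zeta^0)$. Also, $\bar z$ is independent of $\zeta^0$. With probability $1-o(1)$, any answer therefore satisfies

$$\langle e_0,d_0\rangle=\Big\langle e_0,\frac\alpha\sigma\bar z-\zeta^0\Big\rangle+\frac\beta\sigma\langle e_0,z^\perp\rangle\le\|e_0\|\sqrt M\Big(\sqrt{1+\alpha^2/\sigma^2}+o(1)\Big).$$

On the event in (7), we have $\|e_0\|^2\le(1-\varepsilon)W$, because $\|A\|=1$. By (14), outside an event of probability $o(1)$, this implies

$$\|e_0\|^2\le(1-\varepsilon)\tau^2M,\qquad\langle e_0,d_0\rangle\le(1-2\eta)\tau M.\tag{19}$$

There is a margin between (19) and (15). So a polynomial-size circuit can accept whenever the method answers and (19) holds, and reject whenever $0$ is not good. By (18), it accepts the pseudorandom strings with probability $o(1)$. It must then accept uniform strings with probability $o(1)$, which proves (7). ∎
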